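# Antagonistic Control of Positive Systems: Linear versus Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares two measures of the worst-case impact of nonnegative inputs on a stable positive linear system with scalar outputs. In both, the input maximizes one output while $M$ other outputs stay below thresholds. The outputs are measured either by a linear ($L_1$) or by a quadratic ($L_2$) cost. Let $V$ be the value of the linear problem with a free final time, which is determined by the step responses. Let $\nu$ be the largest number of states that a walk from the input to the maximized output can visit. We show that the infinite-horizon quadratic value is $O(\sqrt{\nu}\,V^2)$. We also show that the quadratic value with a free final time lies between $V^2/(25M\ln^2(1+\nu))$ and $8\nu V^2$. All three factors are optimal up to absolute constants. They do not depend on the rates, the zeros, or the number of inputs. Consequently, a linear program that certifies the linear cost also certifies the quadratic cost, with no bound on the input energy.

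## 1 Introduction

Consider the continuous-time linear system

$$
\dot x(t)=Ax(t)+Bu(t),\quad x(0)=0,\qquad y_i(t)=C_ix(t)+D_iu(t),\quad i\in\{1,\dots,M+1\},
\tag{1}
$$

with state $x(t)\in\mathbb R^n$, input $u(t)\in\mathbb R^m_+$, and $M\ge1$. Throughout, the system is stable and positive: $A$ is Hurwitz and Metzler, and $B,C_i,D_i\ge0$. The outputs are scalar, except in Section 4.3. The output $y_1$ is a performance loss, and the outputs indexed by $\mathcal M=\{2,\dots,M+1\}$ are watched by detectors. After scaling the alarm thresholds to one, we obtain three *antagonistic control problems*:

$$
\begin{aligned}
V_{1e}&=\sup_{0<T<\infty,\ u\in\mathcal L_{1e}^+}\big\{\|y_1\|_{1,T}\ \big|\ \|y_j\|_{1,T}\le1,\ \forall j\in\mathcal M\big\},\\
V_{2e}&=\sup_{0<T<\infty,\ u\in\mathcal L_{2e}^+}\big\{\|y_1\|_{2,T}^2\ \big|\ \|y_j\|_{2,T}\le1,\ \forall j\in\mathcal M\big\},\\
V_{2}&=\sup_{u\in\mathcal L_{2}^{0+}}\big\{\|y_1\|_{2,\infty}^2\ \big|\ \|y_j\|_{2,\infty}\le1,\ \forall j\in\mathcal M\big\}.
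\end{aligned}
\tag{2}
$$

Here $\|\cdot\|_{p,T}$ is the $L_p$ norm on $[0,T]$. On the extended spaces we follow the convention of dissipativity theory, so that costs accumulate up to a final time chosen by the adversary. In particular, $V_2\le V_{2e}$.

Anand and Teixeira [1] study the linear problem over $\mathcal L_{1e}^+$ through a linear program (LP). Separately, they study the quadratic problem over $\mathcal L_2^{0+}$ through a semi-definite program (SDP). We ask how the two problems are related: *how much does the linear value reveal about the quadratic value?*

When $m=M=1$ and $y_2=u$, the answer is classical. All induced norms of a scalar positive system equal its static gain [3], and hence $V_2=V_{2e}=V_{1e}^2$. For other detectors this argument is unavailable, because the map from $y_2$ to $y_1$ need not be positive or stable. The following example shows the difficulty.

**Example 1.** Let $m=M=1$, and realize the transfer functions to $y_1$ and $y_2$,

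$$
G_1(s)=\frac1{s+1},\qquad G_2(s)=\frac1{s+2}+\frac{64}{(s+2)^4},
$$

by two parallel chains with one and four states. Then $G_2$ vanishes at $\pm2\sqrt3\,\mathrm i$ and $G_1$ does not. Inputs of arbitrary sign therefore cause an unbounded quadratic loss, and the SDPs of [1] are infeasible. However, the step response of $G_1$ is $1-e^{-t}$, and that of $G_2$ is at least $(1-e^{-2t})/2$. From this information alone, the results below give $V_{1e}\le2$ and $V_2\le V_{2e}\le32$. $\triangleleft$

**Contributions:** We determine, up to absolute constants, how far the quadratic values can exceed $V_{1e}^2$, and how far $V_{2e}$ can fall below it. The answers are listed in Table 1. They are stated in terms of the *depth* $\nu\le n$ of the performance channel (Definition 3), and they hold for every number of inputs.

Three points deserve mention. First, the step responses determine $V_{2e}$ up to a factor that is independent of the numerical entries of the system matrices. Second, the optimal factor depends on the signal space: it has order $\sqrt\nu$ over $\mathcal L_2^{0+}$ and order $\nu$ over $\mathcal L_{2e}^+$. Third, any feasible point of the LP in [1] also bounds the quadratic cost, and this extends to vector outputs and several detectors (Corollary 10).

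*Table 1. Bounds for stable positive systems with nonnegative inputs and scalar outputs. Here $L=\ln(1+\nu)$ and $c_0$ is an absolute constant.*

| Input space | Every system satisfies | Some system of depth $\nu$ satisfies | Result |
|---|---|---|---|
| $\mathcal L_2^{0+}$ | $V_2\le c_0\sqrt\nu\,V_{1e}^2$ | $V_2\ge\frac14\sqrt\nu\,V_{1e}^2$ | Theorems 8(a), 12(a) |
| $\mathcal L_{2e}^+$ | $V_{2e}\le8\nu V_{1e}^2$ | $V_{2e}\ge\frac12\nu V_{1e}^2$ | Theorems 8(b), 12(b) |
| $\mathcal L_{2e}^+$ | $V_{2e}\ge V_{1e}^2/(25ML^2)$ | $V_{2e}\le1200\,V_{1e}^2/(ML^2)$ | Theorems 9, 12(c) |

**Related works:** The output-to-output gain was introduced in [2]. The works [4,5] make it scalable for positive systems by bounding the attack energy. The work [6] reduces it to static gains under a sufficient robustness condition. The closest work, [1], needs no energy bound, but its scalable SDP imposes a sign pattern that is rarely met without direct feedthrough (Remark 11). In contrast, our inequalities hold for every system of the form (1). To our knowledge, the linear and quadratic values have not been compared before.

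The work [7] studies induced norms of linear systems under nonnegative inputs. There the constraint acts on the input itself, whereas here it acts on other outputs.

Our tools come from probability and harmonic analysis. Impulse responses of stable positive systems are multiples of phase-type densities [8], and we use the steepest increase theorem of O'Cinneide and Yao [9,10] for such densities. We also need a bound on their concentration. The work [11] bounds their variance from below by a martingale argument, and [12] bounds hitting probabilities of reversible discrete-time chains by a quantity of order $\sqrt n/t$. Lemma 6 is an averaged bound of that order without reversibility. It serves here as a tool, and its proof builds on the idea of [11]. Passing from kernels to $L_2$ norms through a maximal function is a classical technique [13].

**Notation:** Inequalities between vectors or matrices are entrywise. A matrix is Metzler if its off-diagonal entries are nonnegative. The set $\mathcal L_{pe}^+$ consists of the nonnegative signals with finite $L_p$ norm on every bounded interval. The set $\mathcal L_2^{0+}$ consists of the nonnegative square-integrable signals that tend to zero. Signals vanish for $t<0$, and $\|\cdot\|_p$ is the $L_p$ norm on $\mathbb R$. We write $*$ for convolution, $\mathbb 1_I$ for the indicator of $I$, $|I|$ for its length, and $a_+=\max\{a,0\}$.

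## 2 Linear cost and constraints

For input $k$ and output $i$, let $g_{ik}(t)=(C_ie^{At}B)_k$. Let $\mu_{ik}$ be the measure on $[0,\infty)$ with density $g_{ik}$ and an atom of mass $(D_i)_k$ at zero. Then $y_i=\sum_k\mu_{ik}*u_k$, and the step responses are $F_{ik}(t)=\mu_{ik}([0,t])$. Standard duality expresses the linear value in these terms.

**Lemma 2.** *With the convention $\min\emptyset=\infty$,*

$$
V_{1e}=\min_{\gamma\ge0}\Big\{\sum_{j\in\mathcal M}\gamma_j\ \Big|\ F_{1k}(t)\le\sum_{j\in\mathcal M}\gamma_jF_{jk}(t),\ \ \forall t\ge0,\ \forall k\Big\}.
\tag{3}
$$

**Proof.** With $v(t)=u(T-t)$ on $[0,T]$, we have

$$
\|y_i\|_{1,T}=\sum_k\int_0^TF_{ik}(t)v_k(t)\,dt.
\tag{4}
$$

Hence every feasible $\gamma$ satisfies $V_{1e}\le\sum_j\gamma_j$.

Conversely, suppose that $V_{1e}<\infty$. As $u$ and $T$ vary, $v$ ranges over the convex cone of nonnegative integrable functions with bounded support. The point $v=0$ is strictly feasible. By Lagrange duality [14, Section 8.6], there is $\gamma\ge0$ such that

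$$
V_{1e}=\sum_j\gamma_j+\sup_v\sum_k\int_0^\infty\Big(F_{1k}-\sum_j\gamma_jF_{jk}\Big)v_k\,dt .
$$

A finite supremum of a linear functional over a cone is zero. By continuity of the step responses, $\gamma$ is feasible in (3). $\blacksquare$

For one detector, $V_{1e}$ is thus the supremum of the ratios $F_{1k}(t)/F_{2k}(t)$.

## 3 Impulse responses of positive systems

Condition (3) says that the detectors receive mass no later than the performance output does. It does not say how concentrated this mass is in time, and concentration is what a quadratic cost rewards. We now show that the size of the system limits it.

**Definition 3 (Depth).** Draw an edge from state $i$ to state $j\ne i$ if $A_{ji}>0$. Consider the walks that start at a state with a nonzero row in $B$ and end at a state with a nonzero entry in $C_1$. The depth $\nu$ is the largest number of distinct states on such a walk, and $\nu=1$ if there is no such walk. $\triangleleft$

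Consider a continuous-time Markov chain with at most $\nu$ transient states and one absorbing state $0$. Let $f_i$ be the density of the absorption time when the chain starts at the transient state $i$. We denote by $\mathcal H_\nu$ the set of finite nonnegative combinations of such densities, possibly from different chains.

**Lemma 4.** *The following statements hold:*

*(a) $g_{1k}\in\mathcal H_\nu$ for every input $k$.*

*(b) If $g\in\mathcal H_\nu$ and $h>0$, then $te^{-t/h}g(t)\in\mathcal H_{2\nu}$.*

**Proof.** We first recall why $c^\top e^{St}b\in\mathcal H_\nu$ whenever $S$ is Metzler and Hurwitz of order at most $\nu$, and $b,c\ge0$. Delete the states from which no walk reaches the support of $c$. This preserves the function, and the remaining matrix is still Metzler and Hurwitz. Then $v^\top=-c^\top S^{-1}$ is strictly positive.

Let a chain jump from $i$ to $j\neq i$ at rate $v_jS_{ji}/v_i$, and from $i$ to $0$ at rate $c_i/v_i$. These rates sum to $-S_{ii}$. Hence $f_i(t)=(c^\top e^{St})_i/v_i$, and $c^\top e^{St}b=\sum_ib_iv_if_i(t)$.

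For (a), order the states by strongly connected components, so that $A$ is block triangular. Back substitution writes the Laplace transform of $g_{1k}$ as a sum of terms

$$
(C_1)_{K_r}(sI-A_{K_rK_r})^{-1}A_{K_rK_{r-1}}\cdots A_{K_2K_1}(sI-A_{K_1K_1})^{-1}B_{K_1,k},
$$

where $K_1,\dots,K_r$ are distinct components. If a term is nonzero, then a single walk as in Definition 3 visits all of $K_1\cup\dots\cup K_r$. The term is therefore a stable positive cascade of order at most $\nu$.

For (b), write a density as $c^\top e^{St}b$ and put $S'=S-I/h$. The matrix $te^{S't}$ is a block of the exponential of $t\begin{bmatrix}S'&I\\0&S'\end{bmatrix}$, and this block matrix is Metzler and Hurwitz. $\blacksquare$

The next result is the steepest increase theorem. It is stated in [9,10] for a phase-type density of order $\nu$, and it extends to $\mathcal H_\nu$ by addition.

**Lemma 5 (O'Cinneide, Yao).** *If $g\in\mathcal H_\nu$, then $g(t)/t^{\nu-1}$ is nonincreasing on $(0,\infty)$.*

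Lemma 5 allows the mass received before time $t$ to lie in a window of length about $t/\nu$. The next lemma shows that the total mass needs a window of length about $t/\sqrt\nu$.

**Lemma 6.** *If $g\in\mathcal H_\nu$ and $h>0$, then*

$$
h^3\int_h^\infty g(t)^4\,dt\le\big(2^{11}\sqrt\nu\big)^3\,\|g\|_1^4 .
$$

**Proof.** By Minkowski's inequality, it suffices to treat the densities $f_i$ of one chain $X$. Let $q_{ij}$ be its rates, and set $f_0=0$. The backward equation reads

$$
\dot f_i=\sum_{j\ne i}q_{ij}(f_j-f_i).
\tag{5}
$$

Define $\Delta>0$ by $\Delta^3=\max_i\max_{h>0}h^3\int_h^\infty f_i^4\,dt$. The maximum exists because the $f_i$ are bounded and decay exponentially. After rescaling time, it is attained at $h=1$ and at some state $o$. We start the chain at $o$. We must show that $\Delta\le2^{11}\sqrt\nu$, so we may assume that $\Delta>16$.

Define a pseudometric on the states, and the sum of the squared jumps up to time $1/4$, by

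$$
d(i,j)^2=\int_{3/4}^\infty\big(f_i^2-f_j^2\big)^2dt,\qquad Z=\sum_{0<s\le1/4}d(X_{s-},X_s)^2 .
$$

*Step 1: The mean of $Z$ is small.* For $0\le s\le1/4$, let $\Phi(s,i)=\int_{3/4}^\infty f_i(t-s)^4dt$. By (5),

$$
\partial_s\Phi(s,i)+\sum_{j\ne i}q_{ij}\big(\Phi(s,j)-\Phi(s,i)\big)=\sum_{j\ne i}q_{ij}\int_{3/4-s}^\infty\big(f_j^4-f_i^4-4f_i^3(f_j-f_i)\big)dt .
$$

Since $b^4-a^4-4a^3(b-a)=(b^2-a^2)^2+2a^2(b-a)^2$, the right-hand side is at least $\sum_{j\ne i}q_{ij}d(i,j)^2$. Dynkin's formula and the definition of $\Delta$, with $h=1/2$, give

$$
\mathbb E Z\le\mathbb E\,\Phi(1/4,X_{1/4})\le8\Delta^3 .
\tag{6}
$$

*Step 2: A bounded martingale.* For $0\le s\le1/4$, let

$$
a_i(s)=\Delta^{-3}\int_1^\infty f_o(t)^3f_i(t-s)\,dt .
$$

Hölder's inequality gives

$$
0\le a_i(s)\le(4/3)^{3/4}<\tfrac32,\qquad|a_i(s)-a_j(s)|\le\Delta^{-3/4}d(i,j)^{1/2},\qquad\int_0^{1/4}a_i(s)\,ds\le\frac1\Delta .
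\tag{7}
$$

The second bound uses $(a-b)^4\le(a^2-b^2)^2$ for $a,b\ge0$. The third uses $\|f_i\|_1\le1$ and

$$
\int_1^\infty f_o^3\,dt\le\Big(\int_1^\infty f_o\,dt\Big)^{1/3}\Big(\int_1^\infty f_o^4\,dt\Big)^{2/3}\le\Delta^2 .
$$

By (5), the process $a_{X_s}(s)$ is a martingale, and it starts at $1$. Let $\Omega$ be the event that it stays above $1/2$ on $[0,1/4]$. Optional stopping gives $1\le\frac32\mathbb P(\Omega)+\frac12(1-\mathbb P(\Omega))$, so $\mathbb P(\Omega)\ge1/2$.

*Step 3: On $\Omega$, the sum $Z$ is large.* Fix a path in $\Omega$. It is not absorbed by time $1/4$, because $a_0=0$. Let $r=\Delta^{3/2}/16$. Among the states visited by time $1/4$, choose a maximal set $J$ with pairwise distances greater than $r$.

Every $X_s$ is within distance $r$ of some $j\in J$, and then $a_j(s)\ge1/4$ by (7). Thus $\sum_{j\in J}a_j(s)\ge1/4$ on $[0,1/4]$. Integrating and using (7), we see that $J$ has at least $\Delta/16>1$ elements.

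The jumps by which the path first enters each state form a tree on the visited states, with fewer than $\nu$ edges. A closed tour of this tree uses each edge twice and passes through every point of $J$. The total $d$-length of the tree is therefore at least $\frac12\cdot\frac{\Delta}{16}\cdot r=2^{-9}\Delta^{5/2}$. By the Cauchy–Schwarz inequality, $Z\ge2^{-18}\Delta^5/\nu$ on $\Omega$.

Together with (6), this yields $2^{-19}\Delta^5/\nu\le8\Delta^3$, that is, $\Delta\le2^{11}\sqrt\nu$. $\blacksquare$

## 4 Quadratic cost and constraints

### 4.1 Upper bounds

The responses of a system may involve many time scales. To treat them together, we use a maximal function. Let $w\in L_2(\mathbb R)$ be nonnegative, let $\Delta\ge1$, and let $p\in\{1,4/3\}$, with conjugate exponent $p'\in\{\infty,4\}$. For compact intervals $I$ of positive length, define

$$
\Lambda(I)=\inf_{\theta\ge0}\Big\{\theta+\Big(\frac\Delta{|I|}\int_I(w-\theta)_+^p\,dt\Big)^{1/p}\Big\},\qquad W(t)=\sup_{I\ni t}\Lambda(I).
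$$

The function $W$ is Borel, since its superlevel sets are unions of nondegenerate intervals.

**Lemma 7.** *The following statements hold:*

*(a) If $\kappa\ge0$, $\|\kappa\|_1\le1$ and $\|\kappa\|_{p'}\le(\Delta/|I|)^{1/p}$, then $\int_I\kappa w\,dt\le\Lambda(I)$.*

*(b) If $I\subseteq I'$, then $\Lambda(I)\le(|I'|/|I|)\,\Lambda(I')$.*

*(c) $\|W\|_2^2\le8\Delta\|w\|_2^2$ if $p=1$, and $\|W\|_2^2\le16\Delta\|w\|_2^2$ if $p=4/3$.*

**Proof.** Part (a) follows from $w\le\theta+(w-\theta)_+$ and Hölder's inequality. Part (b) follows from the definition of $\Lambda$.

For (c), suppose that $W(t)>2\theta$. Then $t$ lies in an interval on which the average of $(w-\theta)_+^p$ exceeds $\theta^p/\Delta$. The uncentered Hardy–Littlewood maximal operator on $\mathbb R$ has weak type $(1,1)$ with constant $2$ [13]. Hence the set $\{W>2\theta\}$ has measure at most $2\Delta\theta^{-p}\int(w-\theta)_+^p\,dt$. Multiplying by $8\theta$ and integrating over $\theta>0$ gives

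$$
\|W\|_2^2\le16\Delta\|w\|_2^2\int_0^1\xi^{1-p}(1-\xi)^p\,d\xi .
$$

The last integral equals $1/2$ for $p=1$. For $p=4/3$, it is at most $\int_0^1\xi^{-1/3}(1-\xi)\,d\xi=9/10$. $\blacksquare$

We can now state the main result.

**Theorem 8.** *Let (1) be stable and positive, with scalar outputs and depth $\nu$. Then the following statements hold for all $m$ and $M$:*

*(a) $V_2\le c_0\sqrt\nu\,V_{1e}^2$, where $c_0=2^{24}$.*

*(b) $V_{2e}\le8\nu V_{1e}^2$.*

**Proof.** We may assume that $V_{1e}<\infty$. Let $\gamma$ be optimal in (3), and put $\eta_k=\sum_j\gamma_j\mu_{jk}$. Then $\mu_{1k}([0,t])\le\eta_k([0,t])$ for all $t$. Integrating over level sets, we obtain

$$
\int\varphi\,d\mu_{1k}\le\int\varphi\,d\eta_k\quad\text{for every nonincreasing }\varphi\ge0 .
\tag{8}
$$

We treat both parts together, with the parameters

$$
\text{(a)}\quad T=\infty,\ \ p=\tfrac43,\ \ \Delta=2^{12}\sqrt{2\nu},\ \ c=12;\qquad\quad\text{(b)}\quad T<\infty,\ \ p=1,\ \ \Delta=\nu,\ \ c=1 .
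$$

Let $u$ be feasible on $[0,T]$, and construct $\Lambda$ and $W$ from $w=y_1\mathbb 1_{[0,T]}$. For $0\le\sigma<T$, define

$$
\varphi_\sigma(t)=\sup\big\{\Lambda([\sigma,\sigma+h])\ \big|\ h\ge t,\ h>0\big\}\quad\text{for }0\le t\le T-\sigma,
$$

and set $\varphi_\sigma(t)=0$ for larger $t$. This function is nonincreasing, and $\varphi_\sigma(t)\le W(\sigma+t)$. We claim that, for every $k$ and almost every $\sigma$,

$$
\int w(\sigma+t)\,\mu_{1k}(dt)\le c\int\varphi_\sigma\,d\mu_{1k}.
\tag{9}
$$

Suppose that (9) holds. Since $u\ge0$, inequalities (9) and (8) give

$$
\begin{aligned}
\|w\|_2^2&=\sum_k\int_0^Tu_k(\sigma)\int w(\sigma+t)\,\mu_{1k}(dt)\,d\sigma\\
&\le c\sum_k\int_0^Tu_k(\sigma)\int_{[0,T-\sigma]}W(\sigma+t)\,\eta_k(dt)\,d\sigma\\
&=c\sum_j\gamma_j\int_0^Ty_jW\,dt\ \le\ c\,V_{1e}\|W\|_2 .
\end{aligned}
$$

In case (b), Lemma 7(c) now yields $\|w\|_2^2\le8\nu V_{1e}^2$. In case (a), it yields $\|w\|_2^2\le144\cdot16\cdot2^{12}\sqrt{2\nu}\,V_{1e}^2\le c_0\sqrt\nu\,V_{1e}^2$.

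It remains to prove (9). By Lemma 7(a), $\Lambda(I)$ is at least the average of $w$ over $I$. Lebesgue's differentiation theorem then gives $w(\sigma)\le\varphi_\sigma(0)$ for almost every $\sigma$, which accounts for the atom of $\mu_{1k}$. We turn to the density $g=g_{1k}$, which we may assume is nonzero. It belongs to $\mathcal H_\nu$ by Lemma 4(a).

*Case (b).* By Lemma 5, the function $t^{1-\nu}g(t)\mathbb 1_{(0,T-\sigma]}(t)$ is nonincreasing on $(0,\infty)$. It is therefore a nonnegative mixture of indicators $\mathbb 1_{(0,h]}$. Equivalently, there is a measure $\pi$ on $(0,T-\sigma]$ such that, almost everywhere,

$$
g\,\mathbb 1_{(0,T-\sigma]}=\int\beta_h\,\pi(dh),\qquad\beta_h(t)=\nu t^{\nu-1}h^{-\nu}\mathbb 1_{(0,h]}(t).
$$

Each $\beta_h$ is a probability density bounded by $\nu/h$. By Lemma 7(a) and the definition of $\varphi_\sigma$,

$$
\int\beta_h(t)w(\sigma+t)\,dt\le\Lambda([\sigma,\sigma+h])\le\int\beta_h(t)\varphi_\sigma(t)\,dt .
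$$

Integration with respect to $\pi$ proves (9), because $w(\sigma+t)=0$ for $t>T-\sigma$.

*Case (a).* Let $\psi(\xi)=\xi e^{-\xi}$. For $h>0$, define

$$
m_h=\int_0^\infty\psi(t/h)g(t)\,dt,\qquad\kappa_h(t)=\frac{\psi(t/h)g(t)}{m_h}\,\mathbb 1_{[h,2h]}(t).
$$

Then $\|\kappa_h\|_1\le1$, and Lemmas 4(b) and 6 give $(2h)^3\|\kappa_h\|_4^4\le\Delta^3$. Since $\psi\ge1/4$ on $[1,2]$, Lemma 7(a) gives

$$
\int_h^{2h}g(t)w(\sigma+t)\,dt\le4m_h\,\Lambda([\sigma,\sigma+2h]).
$$

For every $t>0$, we have $\Lambda([\sigma,\sigma+2h])\le\max\{1,t/(2h)\}\,\varphi_\sigma(t)$. This follows from the definition of $\varphi_\sigma$ if $t\le2h$, and from Lemma 7(b) otherwise. Moreover, $\psi(\xi)\max\{1,\xi/2\}\le\min\{\xi,1/\xi\}$. Inserting the definition of $m_h$, we get

$$
\int_h^{2h}g(t)w(\sigma+t)\,dt\le4\int_0^\infty\min\{t/h,\,h/t\}\,g(t)\varphi_\sigma(t)\,dt .
$$

Finally, we sum over $h\in\{2^l\mid l\in\mathbb Z\}$. For fixed $t$, the minima add up to $\xi+2/\xi$ for some $\xi\in[1,2)$, which is at most $3$. This proves (9) with $c=12$. $\blacksquare$

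The constant $c_0$ has not been optimized. Part (a) identifies the order of growth, while part (b) gives the smaller bound on $V_2$ at practical sizes.

### 4.2 Lower bound

We next show that a harmful attack for the linear cost can be turned into a harmful attack for the quadratic cost, provided the final time is free.

**Theorem 9.** *Under the assumptions of Theorem 8,*

$$
V_{2e}\ge\frac{V_{1e}^2}{25\,M\ln^2(1+\nu)} .
$$

**Proof.** Let $L=\ln(1+\nu)$. Fix an input $k$ and a duration $t>0$, and apply to input $k$ the pulse

$$
\phi(s)=\big(L\,(s+t/\nu)\big)^{-1/2},\qquad0\le s\le t .
$$

The pulse has unit $L_2$ norm. By Young's inequality, $\|y_j\|_{2,t}\le F_{jk}(t)$ for all $j$.

For $t/(2\nu)\le s\le t$, the inequality of arithmetic and geometric means gives

$$
(\phi*\phi)(s)\ge\frac{2s}{L(s+2t/\nu)}\ge\frac2{5L}.
$$

Lemma 5 implies $F_{1k}(\alpha t)\ge\alpha^\nu F_{1k}(t)$ for $0<\alpha\le1$. We take $\alpha=1-1/(2\nu)$, so that $\alpha^\nu\ge1/2$. Testing $y_1$ against the reversed pulse, we obtain

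$$
\|y_1\|_{2,t}\ge\int_0^ty_1(s)\phi(t-s)\,ds=\int_{[0,t]}(\phi*\phi)(t-\tau)\,\mu_{1k}(d\tau)\ge\frac{F_{1k}(t)}{5L}.
\tag{10}
$$

Now let $0<v<V_{1e}$. Choose a strictly feasible input with linear cost above $v$, and approximate the integrals (4) by finite sums. This gives inputs $k_l$, durations $t_l>0$, and weights $c_l\ge0$ with

$$
\sum_lc_lF_{1k_l}(t_l)\ge v,\qquad\sum_lc_lF_{jk_l}(t_l)\le1,\quad\forall j\in\mathcal M .
$$

We may assume that at most $M$ weights are nonzero. Indeed, maximizing the first sum is an LP with $M$ constraints. If this LP is bounded, we take an optimal vertex. If it is unbounded, a single term suffices.

Apply the corresponding pulses with amplitudes $c_l$, delayed so that all of them end at $T=\max_lt_l$. The triangle inequality gives $\|y_j\|_{2,T}\le1$. The contributions of the pulses to $y_1$ are nonnegative, so their cross terms are nonnegative as well. By (10) and the Cauchy–Schwarz inequality,

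$$
\|y_1\|_{2,T}^2\ge\sum_l\frac{c_l^2F_{1k_l}(t_l)^2}{25L^2}\ge\frac{v^2}{25ML^2}.
$$

Letting $v\to V_{1e}$ completes the proof. $\blacksquare$

No such lower bound holds for $V_2$. To see this, take $G_1(s)=1/(s+1)$ and $G_2(s)=1+K/(s+1)^2$, with $K\ge1$. Every nonnegative input satisfies $y_1(t)\le(e/K)\,y_2(t+1)$, so $V_2\le e^2/K^2$. On the other hand, (3) at $t=K^{-1/2}$ gives $V_{1e}^2\ge1/(9K)$.

### 4.3 A scalable certificate

We return to the general formulation of [1]. The outputs may now be vectors, with weights $Q_i,R_j\succeq0$ and thresholds $\delta_j>0$, and $\mathcal P$ is a set of performance outputs:

$$
\sup_{u\in\mathcal L_2^{0+}}\Big\{\frac1{|\mathcal P|}\sum_{i\in\mathcal P}\int_0^\infty y_i^\top Q_iy_i\,dt\ \Big|\ \int_0^\infty y_j^\top R_jy_j\,dt\le\delta_j,\ \forall j\in\mathcal M\Big\}.
\tag{11}
$$

Let $q_i$ be the vector of square roots of the diagonal entries of $Q_i$. Choose vectors $r_j\ge0$ with $r_jr_j^\top\preceq R_j$.

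**Corollary 10.** *Let (1) be stable and positive. For each $i\in\mathcal P$, let $\ell_i\in[0,\infty]$ be the value of the LP*

$$
\min_{\lambda\ge0,\ \gamma\ge0}\Big\{\sum_{j\in\mathcal M}\gamma_j\sqrt{\delta_j}\ \Big|\ \begin{bmatrix}A^\top\\B^\top\end{bmatrix}\lambda+\begin{bmatrix}C_i^\top\\D_i^\top\end{bmatrix}q_i\le\sum_{j\in\mathcal M}\gamma_j\begin{bmatrix}C_j^\top\\D_j^\top\end{bmatrix}r_j\Big\}.
\tag{12}
$$

*Then the value of (11) is at most $\min\{8n,\,c_0\sqrt n\}\,\frac1{|\mathcal P|}\sum_{i\in\mathcal P}\ell_i^2$.*

**Proof.** Let $(\lambda,\gamma)$ be feasible. Along nonnegative trajectories,

$$
\frac d{dt}\lambda^\top x+q_i^\top y_i\le\sum_j\gamma_jr_j^\top y_j .
$$

Integrate over $[0,T]$ and use $\lambda^\top x(T)\ge0$. This shows that $V_{1e}\le\ell_i$ for the scalar outputs $q_i^\top y_i$ and $r_j^\top y_j/\sqrt{\delta_j}$. Moreover, $y_i^\top Q_iy_i\le(q_i^\top y_i)^2$ for $y_i\ge0$, and $(r_j^\top y_j)^2\le y_j^\top R_jy_j$. The claim follows from Theorem 8, since $V_2\le V_{2e}$ and $\nu\le n$. $\blacksquare$

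The program (12) has $n+M$ variables. For one detector, it has the same constraints as the LP proposed for linear costs in [1, Section 3.2].

**Remark 11.** Suppose that all $D_i$ vanish and that $(A,B)$ is controllable. The scalable SDP of [1, Section 3.1] requires its matrix $\Gamma$, the performance weight minus the weighted detector terms, to be entrywise nonnegative. Evaluating its matrix inequality at the strictly positive equilibrium $(x,u)=(-A^{-1}B\mathbf 1,\mathbf 1)$, where $\mathbf 1$ is the all-ones vector, forces $\Gamma=0$. The LP (12) has no such restriction, as the system (13) below shows.

The LP can nevertheless be conservative. In Example 1, the constraint $B^\top\lambda\le0$ forces $\lambda$ to vanish at the performance state, so the LP is infeasible although $V_{1e}\le2$. The exactness of the LP stated in [1] therefore needs a further hypothesis, and we have not used it. The exact linear value is given by (3). $\triangleleft$

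## 5 Extremal systems

We finally show that none of the three factors can be improved by more than a constant.

**Theorem 12.** *Let $\nu\ge1$. For each of the following statements, there is a stable positive system of depth $\nu$, with scalar outputs and $0<V_{1e}<\infty$, for which the statement holds:*

*(a) $m=M=1$, $n=\nu$, and $V_2\ge\frac14\sqrt\nu\,V_{1e}^2$.*

*(b) $m=M=1$ and $V_{2e}\ge\frac12\nu V_{1e}^2$.*

*(c) $m=M$ is any prescribed number, and $V_{2e}\le1200\,V_{1e}^2/(M\ln^2(1+\nu))$.*

**Proof.** For systems with one input we omit the index $k$.

*Part (a).* Consider the chain

$$
\dot x_1=-\nu x_1+u,\qquad\dot x_l=\nu(x_{l-1}-x_l)\ \ (2\le l\le\nu),\qquad y_1=\nu x_\nu,\qquad y_2=\sum_lx_l .
\tag{13}
$$

With unit weights and threshold, the point $\lambda_l=(l-1)/\nu$, $\gamma=1$ is feasible in (12), so $V_{1e}\le1$. Both static gains equal one, so $V_{1e}=1$.

The function $g_1$ is the Erlang density of order $\nu$ and mean one, and $g_2$ is its survival function. Hence $\|g_2\|_2^2\le\|g_2\|_1=1$, and every rectangular pulse of unit mass is feasible. Letting the width of the pulse tend to zero gives

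$$
V_2\ge\|g_1\|_2^2=\frac\nu2\binom{2\nu-2}{\nu-1}4^{1-\nu}\ge\frac{\sqrt\nu}4 .
$$

*Part (b).* Consider the chain

$$
\dot x_1=-\varepsilon x_1+u,\qquad\dot x_l=x_{l-1}-\varepsilon x_l\ \ (2\le l\le K),
\tag{14}
$$

with $\varepsilon>0$ and $K\ge\nu$. Let $P$ be a polynomial of degree less than $K$ with nonnegative coefficients. Then $P(t)e^{-\varepsilon t}$ is the impulse response of a positive output of (14), and this output has depth $\deg P+1$. For $b>1$, we choose

$$
g_1(t)=\nu t^{\nu-1}e^{-\varepsilon t},\qquad g_2(t)=\big(1+\nu(t/b)^{K-1}\big)e^{-\varepsilon t},\qquad D_1=D_2=0 .
$$

For $t\le b$, Chebyshev's integral inequality gives

$$
F_1(t)\le t^{\nu-1}\int_0^te^{-\varepsilon s}ds\le b^{\nu-1}F_2(t).
$$

For $t\ge b$, we have $g_1(t)\le b^{\nu-1}g_2(t)$. Thus $V_{1e}\le b^{\nu-1}$. Short pulses at time zero, with $T=1$, give

$$
\frac{V_{2e}}{V_{1e}^2}\ge b^{2-2\nu}\,\frac{\|g_1\|_{2,1}^2}{\|g_2\|_{2,1}^2}.
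\tag{15}
$$

Let $K\to\infty$, then $\varepsilon\to0$, and then $b\to1$. The right-hand side tends to $\nu^2/(2\nu-1)$, which exceeds $\nu/2$.

*Part (c).* We first build one block from (14) with $\varepsilon=1$. Its performance output is $g*u$ and its detector output is $u+\tilde g*u$, where

$$
g(t)=e^{-t}\sum_{l=0}^{\nu-1}t^l,\qquad\tilde g(t)=Kt^{K-1}e^{-t}.
$$

At $t=1$, the performance step response is at least $e^{-1}\ln(1+\nu)$, and the detector step response is at most $2$.

Let $u\ge0$ satisfy the quadratic detector constraint on $[0,T]$. Then $\|u\|_{2,T}\le1$ and $\|\tilde g*u\|_{2,T}\le1$. Put $b=1+1/\nu$, $g^0=g\mathbb 1_{[0,1]}$, $u'=u\mathbb 1_{[T-b,T]}$, and $u''=u\mathbb 1_{[0,T-b)}$. On $[0,T]$,

$$
g*u=(g-g^0)*u+g^0*u''+g^0*u' .
$$

The first term has norm at most $\nu/K$, because $g-g^0\le(\nu/K)\tilde g$.

For the second term, note that $g^0$ is at most $\nu$ times a sum of $\nu$ translates of $\mathbb 1_{[1,b]}$. The function $\mathbb 1_{[1,b]}*u''$ is supported in $[0,T]$ and is bounded by $(e^2/K)\,\tilde g*u$. The second term therefore has norm at most $e^2\nu^2/K$.

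Let $\zeta$ be the third term, restricted to $[0,T]$. It is supported in $[T-2,T]$, and $\|\zeta\|_\infty\le\|g^0\|_2\le\nu$. On $[0,1)$ we have $g^0(t)\le\min\{\nu,1/(1-t)\}\le2/(b-t)$. Hence, for $s>0$,

$$
\zeta(T-s)\le2\int_0^b\frac{u(T-b+\tau)}{s+\tau}\,d\tau .
$$

By Hilbert's inequality [15], the kernel $1/(s+\tau)$ has operator norm $\pi$ on $L_2(0,\infty)$. Thus $\|\zeta\|_2\le2\pi$.

Now take $M$ such blocks in parallel, each with its own input and detector, and let $y_1$ be the sum of their performance outputs. The depth is still $\nu$. Run block $k$ on the time scale $h_k$, that is, replace its kernels by $g(t/h_k)/h_k$ and $\tilde g(t/h_k)/h_k$. Evaluating (3) at $t=h_k$ for each $k$ gives

$$
V_{1e}\ge\frac{M\ln(1+\nu)}{2e}.
$$

The $L_2$ bounds above are invariant under this scaling. The term $\zeta_k$ of block $k$ is supported in $[T-2h_k,T]$ and is bounded by $\nu/\sqrt{h_k}$. For $h_l<h_k$, it follows that $\int\zeta_k\zeta_l\,dt\le2\nu^2\sqrt{h_l/h_k}$.

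Choose $K$ large and the time scales widely separated. Since $4\pi^2<40$, we obtain $\|y_1\|_{2,T}^2\le40M$ for every $T$ and every feasible $u$. Therefore

$$
V_{2e}\le40M\le\frac{160e^2\,V_{1e}^2}{M\ln^2(1+\nu)},
$$

and $160e^2<1200$. The value $V_{1e}$ is finite by Theorem 9. $\blacksquare$

**Remark 13.** Theorems 8 and 9 remain true with the state dimension $n$ in place of $\nu$. The order $\sqrt n$ is optimal by part (a). For one detector, the order $\ln^2n$ is optimal too, since $K=O(\nu^2)$ suffices in part (c).

In part (b), take $b=1+1/\nu$, $K=1+\lceil\nu\log_2\nu\rceil$, and $\varepsilon$ small. Then $g_2\le2$ on $[0,1]$, and (15) is at least $\nu/60$. As a function of $n$, the largest value of $V_{2e}/V_{1e}^2$ thus has order between $n/\ln n$ and $n$. We have not closed this logarithmic gap. $\triangleleft$

## 6 Conclusion

We compared linear and quadratic costs in the antagonistic control of stable positive systems with nonnegative inputs and scalar outputs. The classical equality of induced norms fails under output constraints, but the ratio is controlled by the depth $\nu$ of the performance channel and the number $M$ of detectors. Relative to the squared linear value with a free final time, the quadratic value can be larger by a factor of order $\sqrt\nu$ on the infinite horizon. With a free final time, it can be larger by a factor of order $\nu$, or smaller by a factor of order $M\ln^2(1+\nu)$. Each of these orders is exact. The optimal constants and the gap in Remark 13 remain open.
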